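\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\NN}{\mathbb N}
\newcommand{\RR}{\mathbb R}
\newcommand{\Sd}{\mathbb S^d}
\newcommand{\cA}{\mathcal A}
\newcommand{\cX}{\mathcal X}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cM}{\mathcal M}
\newcommand{\fm}{\mathfrak m}

\title{Sharp Inverse Theorems for Linearized ReLU$^k$ Networks\\ on the Sphere under Every Coefficient Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that linearized ReLU$^k$ networks on $\Sd$ with quasi-uniform hidden parameters approximate $f$ at the rate $n^{-s/d}$, where $0<s\le r:=\frac{d+2k+1}{2}$, and that their coefficients satisfy $\sqrt n\,\|a_n\|_2\lesssim n^\alpha$. Liu, Mao, Siegel and Xu identified these functions on the line $s+\alpha d=r$. We determine the optimal Besov exponent of $f$ for every pair $(s,\alpha)$. Above the line, the characterization by $\mathcal B^s_{2,\infty}$ (by $\cH^r$ if $s=r$) holds for all quasi-uniform sequences exactly when $\alpha<\frac12$ or $s<k-\frac12$. In the remaining region we find the exact loss of smoothness, which is governed by nearly antipodal pairs of neurons. For $s>k+\frac12$ the budget can be replaced by decay of the largest coefficient like a large power of $1/\log n$, whereas a small power is insufficient. We also give a necessary and sufficient geometric condition on a parameter sequence for the budget to be superfluous at every rate.
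\end{abstract}

\section{Introduction}
Direct theorems for shallow neural networks convert regularity of a target into two estimates, one for the error and one for the size of the output weights \cite{barron,bach,LMXdirect}. An inverse theorem starts from such estimates and recovers regularity. The two estimates are logically independent, so a full inverse theory has two parameters. This paper develops that theory for networks with prescribed hidden parameters on the unit sphere $\Sd\subset\RR^{d+1}$.

Let $d\in\NN$, $k\in\NN_0$ and $\sigma_k(t)=\max\{0,t\}^k$, where $\sigma_0$ is the Heaviside function. Write $\sigma_k^\theta(\eta)=\sigma_k(\theta\cdot\eta)$. For a finite set $\Theta_n\subset\Sd$, let $L_n^k(\Theta_n)$ be the span of the neurons $\sigma_k^\theta$, $\theta\in\Theta_n$. For $0\le\alpha<\infty$ put
\[
L_{n,M}^{k,\alpha}(\Theta_n)=\Big\{\sum_{\theta\in\Theta_n}a_\theta\sigma_k^\theta:\ \sqrt n\,\|a\|_2\le Mn^\alpha\Big\},
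\]
and let $L_{n,M}^{k,\infty}(\Theta_n)=L_n^k(\Theta_n)$. The relevant exponents are
\[
\kappa=k+\frac12,\qquad r=\frac d2+\kappa,
\]
which are the smoothness of one neuron and the saturation order \cite{MX}. Every network belongs to the closed subspace $\cL^2_*\subset\cL^2(\Sd)$ of functions without spherical harmonics of degrees $k+2,k+4,\dots$. We therefore work with
\[
\cX^\gamma=\mathcal B_{2,\infty}^\gamma(\Sd)\cap\cL^2_*\quad(0<\gamma<r),\qquad \cX^r=\cH^r(\Sd)\cap\cL^2_*.
\]
Given a sequence $\{\Theta_n\}$, and given $0<s\le r$ and $0\le\alpha\le\infty$, define
\[
\cA^{s,\alpha}=\Big\{f\in\cL^2(\Sd):\ \inf_{f_n\in L_{n,M}^{k,\alpha}(\Theta_n)}\|f-f_n\|_2=O(n^{-s/d})\ \text{for some }M>0\Big\}.
\]

For quasi-uniform parameters, Liu, Mao and Xu \cite{LMXdirect} proved the direct theorem in Sobolev spaces and settled the case $\alpha=0$. The work closest to ours is that of Liu, Mao, Siegel and Xu \cite[Theorem 2.1]{LMSX}, who showed that
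\begin{equation}\label{eq:line}
\cA^{s,\alpha}=\cX^s\qquad\text{if }s+\alpha d=r,\quad 0<s<r.
\end{equation}
They also treated $\alpha=\infty$ under further geometric assumptions. For nested, antipodally quasi-uniform sequences, they proved that $\cA^{s,\infty}=\cX^s$ holds for $s<\kappa$, using the Bernstein inequality of \cite{LMXbern}, and fails for $s\ge\kappa$. They recovered the inverse conclusion when the rate holds along two sequences with antipodally separated union. Versions for localized neurons on Euclidean domains appear in \cite{LMXdomain}. The kernel literature has a similar threshold: below the smoothness of the kernel, one nested sequence suffices \cite{MNPW,wenzel}, while above it the inverse theorem of \cite{wenzel} assumes the rate along all quasi-uniform sequences.

These results lead to two questions.
\begin{enumerate}
\item What regularity does a pair $(s,\alpha)$ off the line \eqref{eq:line} guarantee, if the parameters are only quasi-uniform?
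\item For which parameter sequences can the coefficient budget be omitted at every rate?
\end{enumerate}

We answer both. As an illustration of the first answer, take ReLU networks on $\mathbb S^2$ and the rate $n^{-1}$, so that $k=1$ and $d=s=2$. Statement \eqref{eq:line} concerns $\alpha=\frac14$. The supremum of the guaranteed Besov exponents turns out to be
\[
\frac5{2+2\alpha}\quad\Big(0\le\alpha\le\frac14\Big),\qquad
2\quad\Big(\frac14\le\alpha<\frac12\Big),\qquad
\max\Big\{\frac12,\frac3{1+2\alpha}\Big\}\quad\Big(\alpha\ge\frac12\Big).
\]
So the budget in \eqref{eq:line} can be enlarged by a power of $n$ at no cost, and the exponent then jumps at $\alpha=\frac12$. Whenever $s>\kappa$, the transition takes place on a logarithmic scale. Where \eqref{eq:line} requires $\|a_n\|_2\lesssim n^{-(s-\kappa)/d}$, we need only $\|a_n\|_\infty\lesssim(\log n)^{-C/(s-\kappa)}$. A superposition of neurons over a Cantor set shows that this is sharp up to the constant $C$.

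The difficulty is that quasi-uniformity allows $\theta$ and $-\theta'$ to be arbitrarily close, and the two neurons then nearly coincide up to a sign and a polynomial. The coefficient lower bounds and Bernstein inequalities of \cite{MX,LMXbern} degenerate in this situation. We replace them by two estimates comparing a network at different scales, which depend only on the number of points in a cluster. One of them rests on Kergin interpolation \cite{kergin,micchelli}. The difference of two approximants has clusters of up to four points, and this puts the number $\min\{3,\kappa\}$ into the optimal exponent. The same counting is behind the exponent $2p-1$ for clusters of $p$ sources in super-resolution \cite{BGY}. Below the line \eqref{eq:line} the argument is routine, and follows the relation between approximation from balls and interpolation spaces \cite{SZ}.

The answer to the second question is a mixing condition. Non-alignment of knots is a classical hypothesis in inverse theorems for splines and finite elements; see \cite{richards,widlund} and \cite[Chapter 12]{DL}. We adapt that idea in a form which is necessary as well as sufficient.

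Section~2 contains the main theorem. Section~3 collects the harmonic analysis and proves the estimates for clusters. The theorem is proved item by item in Section~4.

\section{Main Results}
Let $\rho$ be the geodesic distance and $\bar\rho(x,y)=\min\{\rho(x,y),\rho(x,-y)\}$. Let $E_n(f)$ be the $\cL^2$ distance from $f$ to $L_n^k(\Theta_n)$. The functional $K$ is defined in \eqref{eq:K}, and quasi-uniformity in Section~\ref{sec:qu}.

\begin{theorem}\label{thm:main}
Let $d\in\NN$, $k\in\NN_0$, $0<s\le r$ and $0\le\alpha\le\infty$, and let $\{\Theta_n\}$ be quasi-uniform.
\begin{enumerate}
\item\label{i1} If $s+\alpha d\le r$, then $\cA^{s,\alpha}=\cX^{rs/(s+\alpha d)}$.

\item\label{i2} Let $s>\kappa$. There is $C_*=C_*(d,k)$ such that $f\in\cX^s$ whenever networks $f_n\in L_n^k(\Theta_n)$ with coefficient vectors $a_n$ satisfy
\begin{equation}\label{eq:log}
\|f-f_n\|_2=O(n^{-s/d}),\qquad \|a_n\|_\infty=O\big((\log n)^{-\frac{C_*}{s-\kappa}}\big).
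\end{equation}
On the other hand, for some quasi-uniform sequence there is an $f$, lying in no $\cX^\gamma$ with $\gamma>\kappa$, which is approximated at the same rate with $\|a_n\|_2=O\big((\log n)^{-\frac1{6(s-\kappa)}}\big)$.

\item\label{i3} Let $s+\alpha d>r$. If $\alpha<\frac12$ or $s<k-\frac12$, then $\cA^{s,\alpha}=\cX^s$. For antipodally quasi-uniform sequences, nested or not, $k-\frac12$ may be replaced by $k+\frac12$.

\item\label{i4} Let $s+\alpha d>r$, $\alpha\ge\frac12$ and $s\ge k-\frac12$. With $\beta=\min\{3,\kappa\}$, put
\begin{equation}\label{eq:gamma}
\gamma^*=\max\Big\{k-\frac12,\ \gamma_1\Big\},\qquad
\gamma_1=k+\frac12-\frac{\beta d\,(\alpha-\frac12)}{\beta+s+\alpha d-r},
\end{equation}
where $\gamma_1=\kappa-\beta$ if $\alpha=\infty$. Then $\cA^{s,\alpha}\subset\cX^\gamma$ for $0<\gamma<\gamma^*$, and also for $\gamma=\gamma_1$ if $\alpha<\infty$. For each $\gamma\in(\gamma^*,r]$, and for $\gamma=s$, this inclusion fails for some quasi-uniform sequence.

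\item\label{i5} The following properties of $\{\Theta_n\}$ are equivalent.
\begin{enumerate}
\item There are $L\in\NN$ and $\varepsilon\in(0,1]$ such that, for every $n$ and every finitely supported probability measure $\mu$ on $\Sd$,
\begin{equation}\label{eq:mix}
\max_{n\le N\le Ln}\int\bar\rho(\theta,\Theta_N)\,d\mu(\theta)\ge\varepsilon n^{-1/d}.
\end{equation}
\item There is $L\in\NN$ such that, uniformly in $n$ and $f\in\cL^2_*$,
\[
K(f,n^{-1/d})\simeq\max_{n\le N\le Ln}E_N(f)+n^{-r/d}\|f\|_2.
\]
\item $\cA^{s,\alpha}=\cX^s$ for all $0<s\le r$ and $0\le\alpha\le\infty$ with $s+\alpha d\ge r$.
\item $\cA^{\kappa,\infty}=\cX^\kappa$.
\end{enumerate}
\end{enumerate}
\end{theorem}

Items \ref{i1}, \ref{i3} and \ref{i4} cover all pairs $(s,\alpha)$, and \eqref{eq:line} is the boundary case of item~\ref{i1}. Item~\ref{i5} contains the two-sequence theorem of \cite{LMSX}. Indeed, if $\Theta_n$ and $\widetilde\Theta_n$ are disjoint with antipodally separated union, then $\bar\rho(\theta,\Theta_n)+\bar\rho(\theta,\widetilde\Theta_n)\gtrsim n^{-1/d}$ for every $\theta$. Hence $\Theta_1,\widetilde\Theta_1,\Theta_2,\widetilde\Theta_2,\dots$ satisfies \eqref{eq:mix} with $L=3$. A nested sequence violates \eqref{eq:mix}, which recovers the failure at $s=\kappa$ found in \cite{LMSX}.

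We do not determine the best constant $C_*$. We also leave open the endpoint inclusion in $\cX^{\gamma^*}$ when $\gamma_1<k-\frac12<s$.

\section{Preliminaries}
The sphere carries its normalized measure, $B(x,t)$ is the open cap of radius $t$, and $t_n=n^{-1/d}$. A set is $t$-separated if distinct points in it have $\rho$-distance at least $t$. Implicit constants never depend on the width or on the scale.

\subsection{Spherical harmonics, Besov spaces, and the $K$-functional}
Let $\Pi_m$ be the projection onto the spherical harmonics of degree $m$. Put $\Delta_0=\Pi_0+\Pi_1$ and $\Delta_q=\sum_{2^{q-1}<m\le2^q}\Pi_m$ for $q\ge1$. We use the norms
\[
\|f\|_{\mathcal B^\gamma_{2,\infty}}=\sup_{q\ge0}2^{q\gamma}\|\Delta_qf\|_2,\qquad
\|f\|_{\cH^r}^2=\sum_m(1+m)^{2r}\|\Pi_mf\|_2^2.
\]
For $0<t\le1$ define two further norms by
\begin{equation}\label{eq:K}
K(f,t)^2=\sum_m\min\{1,t(1+m)\}^{2r}\|\Pi_mf\|_2^2,\qquad
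\|\phi\|_{r,t}^2=\sum_m\max\{1,t(1+m)\}^{2r}\|\Pi_m\phi\|_2^2.
\end{equation}
Then $K(f,1)=\|f\|_2$ and
\begin{equation}\label{eq:mono}
K(f,\tau)\le K(f,t)\le(t/\tau)^rK(f,\tau),\qquad0<\tau\le t\le1.
\end{equation}
For $f\in\cL^2_*$ and $0<\gamma\le r$,
\begin{equation}\label{eq:besov}
\|f\|_{\cX^\gamma}\simeq\sup_{0<t\le1}t^{-\gamma}K(f,t).
\end{equation}
For $\gamma<r$ this follows from $\|\Delta_qf\|_2\lesssim K(f,2^{-q})\lesssim\sum_p\min\{1,2^{(p-q)r}\}\|\Delta_pf\|_2$. For $\gamma=r$ it follows by monotone convergence. By \eqref{eq:mono}, finiteness of the supremum can be tested on any sequence decreasing to zero with bounded consecutive ratios.

The next lemma is used for two borderline counterexamples.

\begin{lemma}\label{lem:log}
Let $0<\gamma<r$ and $0<T\le1$, and suppose that $K(g,t)\le t^\gamma$ for $t\le T$. Let $\ell:\RR\to[0,\infty)$ be $1$-Lipschitz and vanish on $(-\infty,0]$. Then $F=\sum_m\ell\big(\log(T(1+m))\big)\Pi_mg$ satisfies
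\[
\|F\|_2\lesssim T^\gamma,\qquad K\big(F-\ell(\log(T/t))\,g,\ t\big)\lesssim t^\gamma\quad(0<t\le T),
\]
with constants depending only on $\gamma$ and $r$.
\end{lemma}

\begin{proof}
In the second estimate, the degrees with $T(1+m)\le1$ contribute at most $\log(T/t)(t/T)^rT^\gamma\lesssim t^\gamma$. Group the other degrees into shells $1<u(1+m)\le2$, where $u=2^{-j}T$ and $j\ge0$. The part of $g$ in such a shell has norm at most $K(g,u)\le u^\gamma$, so the shell contributes at most
\[
(1+|\log(t/u)|)\min\{1,2t/u\}^ru^\gamma.
\]
These terms sum to $O(t^\gamma)$. The case $t=T$ gives the first estimate, because $\|F\|_2=K(F,T)$.
\end{proof}

\subsection{Quasi-uniform parameter collections}\label{sec:qu}
We call $\{\Theta_n\}$ quasi-uniform if there are $A\ge1$ and $0<\lambda\le1$ such that each $\Theta_n$ is $2\lambda t_n$-separated and has fill distance $h_n=\max_x\rho(x,\Theta_n)\le At_n$. It is antipodally quasi-uniform if the separation holds for $\bar\rho$. When $\#\Theta_n=n$, these are the notions of \cite{LMSX}. Our definition forces only $\#\Theta_n\simeq n$, but the sequences that we construct have exactly $n$ points.

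\begin{lemma}\label{lem:fill}
Let $c>0$. For all large $n$, let $P_n$ be a $ct_n$-separated set of at most $n/2$ points. Then there is a quasi-uniform sequence with $\#\Theta_n=n$ and with $P_n\subset\Theta_n$ for all large $n$.
\end{lemma}

\begin{proof}
Starting from $P_n$, repeatedly add a point farthest from those already present, until there are $n$ points. A set of at most $n$ points has fill distance $\gtrsim t_n$, which gives the separation. The added points are $h_n$-separated and number at least $n/2$, so $h_n\lesssim t_n$ by comparing volumes. For the finitely many remaining $n$, take any $n$ distinct points.
\end{proof}

\subsection{Ultraspherical expansion of \texorpdfstring{$\sigma_k$}{sigma-k} and duality}
By the Funk--Hecke formula, $\langle v,\sigma_k^\theta\rangle=\sum_m\widehat{\sigma_k}(m)\Pi_mv(\theta)$, where
\[
\widehat{\sigma_k}(m)=\frac{c_{d,k}}{\Gamma\big(\frac{k-m}2+1\big)\Gamma\big(\frac{k+m+d+1}2\big)},\qquad c_{d,k}>0.
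\]
See \cite[Appendix D]{bach} or \cite{LMXdirect} for equivalent forms; for $d=1$ this is the classical value of $\int_0^{\pi/2}\cos^kx\cos mx\,dx$, up to a constant. Thus $\widehat{\sigma_k}$ vanishes exactly at $k+2,k+4,\dots$, and $|\widehat{\sigma_k}(m)|\simeq(1+m)^{-r}$ elsewhere. To $f\in\cL^2_*$ we attach the functional
\[
\Lambda_f(\phi)=\sum_{m:\ \widehat{\sigma_k}(m)\ne0}\widehat{\sigma_k}(m)^{-1}\langle\Pi_mf,\Pi_m\phi\rangle,\qquad\phi\in\cH^r(\Sd).
\]
Comparing the weights in \eqref{eq:K} gives
\begin{equation}\label{eq:dual}
K(f,t)\simeq t^r\sup\{|\Lambda_f(\phi)|:\ \|\phi\|_{r,t}\le1\}.
\end{equation}

The map $f\mapsto f^\sharp$, where $f^\sharp(\eta)=\frac12\big(f(\eta)+(-1)^{k+1}f(-\eta)\big)$, is the orthogonal projection onto the degrees $m\equiv k+1\pmod2$. For $f\in\cL^2_*$, the difference $f-f^\sharp$ is a polynomial of degree at most $k$. Every such polynomial $P$ satisfies
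\begin{equation}\label{eq:poly}
K(P,t)\lesssim t^r\|P\|_2.
\end{equation}
Put $\psi_\theta=(\sigma_k^\theta)^\sharp$. From $\sigma_k^\theta+(-1)^k\sigma_k^{-\theta}=(\theta\cdot\circ)^k$ and $r>d/2$ we obtain
\begin{equation}\label{eq:psi}
\psi_\theta=\sigma_k^\theta-\tfrac12(\theta\cdot\circ)^k,\qquad
\psi_{-\theta}=(-1)^{k+1}\psi_\theta,\qquad
\Lambda_{\psi_\theta}(\phi)=\phi^\sharp(\theta).
\end{equation}

\subsection{Localization in the parameter variable}
Identify each tangent space isometrically with $\RR^d$, and let $\Phi_{x,t}(u)=\exp_x(tu)$ for $|u|<2$ and $0<t\le1$. Fix a smooth $\chi\ge0$, compactly supported in $\{|u|<1\}$ and equal to $1$ on $\{|u|\le\frac12\}$. Put $R_{x,t}\phi=\chi\cdot(\phi\circ\Phi_{x,t})$. Compactly supported functions are extended by zero, and $\|\cdot\|_r$ denotes the norm of $\cH^r(\RR^d)$.

A \emph{test function at $(x,t)$} is a function $\phi$, compactly supported in $B(x,t)$, with $\|\phi\circ\Phi_{x,t}\|_r\le1$. A fixed multiple of $\chi\circ\Phi_{x,t}^{-1}$ is a test function, which we call the bump at $(x,t)$. On $\cL^2_*$ define the seminorms
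\[
\omega_t(x;f)=\sup\{|\Lambda_f(\phi)|:\ \phi\text{ is a test function at }(x,t)\}.
\]
Let $\cN_t$ be any maximal $t/4$-separated set. There is a smooth partition of unity $\{\zeta_x\}_{x\in\cN_t}$ with $\zeta_x$ supported in $B(x,t/2)$ and with each derivative of $\zeta_x\circ\Phi_{x,t}$ bounded uniformly in $x$ and $t$.

\begin{lemma}\label{lem:loc}
For $\phi\in\cH^r(\Sd)$, $f\in\cL^2_*$ and $0<t\le1$,
\begin{gather}
t^d\sum_{x\in\cN_t}\|R_{x,t}\phi\|_r^2\lesssim\|\phi\|_{r,t}^2,\label{eq:restrict}\\
K(f,t)\simeq t^\kappa\|\omega_t(\cdot\,;f)\|_{\ell^2(\cN_t)}.\label{eq:local}
\end{gather}
Moreover, if $\phi_x$ is a test function at $(x,t)$ for each $x\in\cN_t$, then
\begin{equation}\label{eq:extend}
\Big\|\sum_{x\in\cN_t}c_x\phi_x\Big\|_{r,t}\lesssim t^{d/2}\|c\|_2.
\end{equation}
The constants depend only on $d$ and $k$.
\end{lemma}

\begin{proof}
Consider the linear maps
\[
\phi\mapsto(t^{d/2}R_{x,t}\phi)_x,\qquad (v_x)_x\mapsto t^{-d/2}\sum_x\big(\chi(\cdot/2)v_x\big)\circ\Phi_{x,t}^{-1}
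\]
between $(\cH^q(\Sd),\|\cdot\|_{q,t})$ and $\ell^2(\cN_t;\cH^q(\RR^d))$. For an even integer $q\ge0$, elliptic regularity gives $\|\phi\|_{q,t}^2\simeq\sum_{j\le q}t^{2j}\|\nabla^j\phi\|_2^2$. The chain rule and the bounded overlap of the caps $B(x,2t)$ then show that both maps are bounded uniformly in $t$. Complex interpolation between $q=0$ and an even $q>r$ proves \eqref{eq:restrict} and \eqref{eq:extend}.

Writing $\phi=\sum\zeta_x\phi$, we get $|\Lambda_f(\phi)|\lesssim\sum\omega_t(x;f)\|R_{x,t}\phi\|_r$. Together with \eqref{eq:restrict} and \eqref{eq:dual}, this gives the upper bound for $K$ in \eqref{eq:local}. For the lower bound, use \eqref{eq:dual} and \eqref{eq:extend} with $c_x=\omega_t(x;f)$ and with $\phi_x$ chosen so that $\Lambda_f(\phi_x)\ge c_x/2$.
\end{proof}

Every $t/4$-separated set, in particular every single point, is contained in some $\cN_t$. So \eqref{eq:restrict}, \eqref{eq:extend} and the lower bound for $K$ in \eqref{eq:local} hold for all such sets. We shall also use the Sobolev embedding $\cH^r(\RR^d)\subset C^{k,1/2}(\RR^d)$. It implies that
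\begin{equation}\label{eq:holder}
|\phi(y)|\lesssim\|R_{x,t}\phi\|_r,\qquad
|\phi(y)-\phi(y')|\lesssim\Big(\frac{\rho(y,y')}t\Big)^{1/2}\|R_{x,t}\phi\|_r
\end{equation}
whenever $y$ and $y'$ are within distance $t/2$ of $x$.

\subsection{The direct estimate and two estimates for clusters}
For $d\ge2$, the following lemma is a form of the direct theorem of \cite{LMXdirect}. We give a short proof that also covers $d=1$, based on a sampling inequality of the type found in \cite{WR}.

\begin{lemma}\label{lem:jackson}
Let $\{\Theta_n\}$ be quasi-uniform. For every $f\in\cL^2_*$ and every $n$, there is $a\in\RR^{\Theta_n}$ with
\[
\Big\|f-\sum_{\theta\in\Theta_n}a_\theta\sigma_k^\theta\Big\|_2+t_n^\kappa\|a\|_2\lesssim K(f,t_n).
\]
\end{lemma}

\begin{proof}
Let $t=Bt_n$, where $B\ge4A$ is a constant chosen below. If $t>1$, take $a=0$ and use \eqref{eq:mono}. Otherwise, on each cap $B(x,t/4)$ with $x\in\cN_t$, compare $\phi\in\cH^r$ with its value at the nearest parameter. By \eqref{eq:holder} and \eqref{eq:restrict},
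\[
\|\phi\|_2^2\le Ct^d\sum_{\theta\in\Theta_n}\phi(\theta)^2+C\frac AB\|\phi\|_{r,t}^2,\qquad C=C(d,k).
\]
Since $\|\phi\|_{r,t}^2\le\|\phi\|_2^2+t^{2r}\|\phi\|_{\cH^r}^2$, a sufficiently large $B$ yields
\begin{equation}\label{eq:sampling}
\|\phi\|_{r,t}^2\lesssim t^{2r}\|\phi\|_{\cH^r}^2+t^d\sum_{\theta\in\Theta_n}\phi(\theta)^2.
\end{equation}

Let $a$ minimize $Q=\|v\|_2^2+t^{2\kappa}\|a\|_2^2$, where $v=f-\sum a_\theta\sigma_k^\theta$, and put $\phi(\theta)=\langle v,\sigma_k^\theta\rangle$ for $\theta\in\Sd$. The normal equations say that $\phi(\theta)=t^{2\kappa}a_\theta$ on $\Theta_n$. Hence $Q=\langle f,v\rangle=\Lambda_f(\phi)$. As $\|\phi\|_{\cH^r}\lesssim\|v\|_2$, inequality \eqref{eq:sampling} gives $\|\phi\|_{r,t}\lesssim t^rQ^{1/2}$. Now \eqref{eq:dual} shows that $Q^{1/2}\lesssim K(f,t)\lesssim K(f,t_n)$.
\end{proof}

A finite sum $g=\sum_ia_i\psi_{y_i}$ has \emph{multiplicity $\fm$ at scale $t$} if every cap $B(x,t)$ meets $\{y_i,-y_i\}$ for at most $\fm$ indices $i$. It then has multiplicity $\fm$ at all smaller scales. No lower bound is imposed on the distances between the points.

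\begin{lemma}\label{lem:cluster}
Let $g=\sum_ia_i\psi_{y_i}$ have multiplicity $\fm$ at scale $t\le1$, and let $0<\tau\le t$. Then, for every $x\in\Sd$,
\begin{gather}
\omega_t(x;g)\lesssim\|a\|_\infty,\qquad K(g,t)\lesssim t^\kappa\|a\|_2,\label{eq:size}\\
K(g,\tau)\lesssim(\tau/t)^{\max\{\kappa-\fm+1,\,0\}}K(g,t),\label{eq:bern}\\
\omega_t(x;g)\lesssim\max\{\omega_\tau(z;g):\ z\in\cN_\tau\cap B(x,2t)\}.\label{eq:reverse}
\end{gather}
The constants depend only on $d$, $k$ and $\fm$.
\end{lemma}

\begin{proof}
By \eqref{eq:psi}, $\Lambda_g$ is a measure carried by $Y=\{\pm y_i\}$, and each cap of radius $t$ contains at most $\fm$ points of $Y$. Test functions are uniformly bounded, so $\omega_t(x;g)\lesssim\sum_{\bar\rho(x,y_i)<t}|a_i|$. With \eqref{eq:local}, this gives \eqref{eq:size}.

\emph{Proof of \eqref{eq:bern}.} By \eqref{eq:mono} we may assume that $\fm-1\le k$ and $\tau\le t/8$. Let $z\in\cN_\tau$ be such that $B(z,\tau)$ meets $Y$; for all other $z$ we have $\omega_\tau(z;g)=0$. Choose $x\in\cN_t$ within distance $t/4$ of $z$. Each $x$ is chosen boundedly many times, because $B(x,t)$ contains at most $\fm$ points of $Y$.

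Let $\phi$ be a test function at $(z,\tau)$. Then $w=\phi\circ\Phi_{x,t}$ is supported in $\{|u|<\frac12\}$, and the Sobolev embedding gives $\|w\|_{C^{\fm-1}}\lesssim(t/\tau)^{\fm-1}$. Let $u_0,\dots,u_l$, where $l\le\fm-1$, be the coordinates of the points of $Y\cap B(x,t)$. The Kergin polynomial
\[
p(u)=\sum_{j=0}^l\int_{\Sigma_j}D^jw\Big(u_0+\sum_{i=1}^jc_i(u_i-u_0)\Big)[u-u_0,\dots,u-u_{j-1}]\,dc
\]
satisfies $p(u_i)=w(u_i)$ for all $i$ \cite{kergin,micchelli}. Here $\Sigma_j=\{c\in[0,1]^j:\sum c_i\le1\}$, and the term $j=0$ is $w(u_0)$. The formula shows that $\|\chi p\|_r\lesssim\|w\|_{C^{\fm-1}}$, whatever the position of the nodes. At a node where $\chi\ne1$ we have $p=w=0$, so $\chi p=w$ at all nodes. Therefore $\Lambda_g(\phi)=\Lambda_g\big((\chi p)\circ\Phi_{x,t}^{-1}\big)$, and
\[
\omega_\tau(z;g)\lesssim(t/\tau)^{\fm-1}\omega_t(x;g).
\]
Summing the squares and using \eqref{eq:local} at both scales proves \eqref{eq:bern}.

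\emph{Proof of \eqref{eq:reverse}.} Let $\phi$ be a test function at $(x,t)$, and write $\phi=\sum_{z\in\cN_\tau}\zeta_z\phi$. A term contributes to $\Lambda_g(\phi)$ only if $B(z,\tau/2)$ meets $Y\cap B(x,t)$. There are boundedly many such $z$, and they lie in $B(x,2t)$. It remains to show that $\zeta_z\phi$ is a bounded multiple of a test function at $(z,\tau)$.

Put $w=R_{z,t}\phi$ and $\epsilon=\tau/t$. Then $\|w\|_r\lesssim1$ by \eqref{eq:restrict} and \eqref{eq:extend}, and
\[
(\zeta_z\phi)\circ\Phi_{z,\tau}=(\zeta_z\circ\Phi_{z,\tau})\cdot w(\epsilon\,\cdot).
\]
Split $w=w_0+w_1$, where $\widehat{w_0}$ is the restriction of the Fourier transform $\widehat w$ to the ball of radius $1/\epsilon$. Each derivative of $w_0(\epsilon\,\cdot)$ is $O(\|\widehat w\|_1)$, and $\|\widehat w\|_1\lesssim\|w\|_r$ because $r>d/2$. Also $\|w_1(\epsilon\,\cdot)\|_r\lesssim\epsilon^{r-d/2}\|w\|_r$. After multiplication by $\zeta_z\circ\Phi_{z,\tau}$, both parts are therefore bounded in $\cH^r(\RR^d)$.
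\end{proof}

\section{Proofs of the main theorem}
For $\alpha<\infty$ put $\nu=d(\alpha-\frac12)$. The budget then reads $\|a_n\|_2\lesssim t_n^{-\nu}$, or equivalently $t_n^\kappa\|a_n\|_2\lesssim t_n^{r-\alpha d}$. Lemma~\ref{lem:jackson} and \eqref{eq:besov} show that
\begin{equation}\label{eq:direct}
\cX^s\subset\cA^{s,\alpha}\qquad\text{if }s+\alpha d\ge r.
\end{equation}

In the inverse arguments we are given networks $f_n$ with $\|f-f_n\|_2\lesssim t_n^s$. Then $f\in\cL^2_*$, and by \eqref{eq:poly} it suffices to estimate $K(f^\sharp,\cdot)$. For $0<t\le\lambda$, put $n(t)=\lfloor(\lambda/t)^d\rfloor$ and $g_t=f_{n(t)}^\sharp$. Since $t\le\lambda t_{n(t)}\le2t$, a cap of radius $t$ contains at most one point of $\Theta_{n(t)}$ and at most one point of $-\Theta_{n(t)}$. Thus
\begin{equation}\label{eq:gt}
\|f^\sharp-g_t\|_2\lesssim t^s,\qquad g_t\text{ has multiplicity $2$ at scale }t.
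\end{equation}
For antipodally quasi-uniform sequences the multiplicity is $1$.

The counterexamples use a fixed great circle $\xi:\RR\to\Sd$, parametrized by arclength.

\subsection{Proof of item \ref{i1}}
Let $\gamma=rs/(s+\alpha d)$ and $\tau=t_n^{(s+\alpha d)/r}$. Then $\tau\ge t_n$ and $\tau^\gamma=t_n^s$.

\paragraph{Direct implication.}
Let $f\in\cX^\gamma$ and $g=\sum_{\tau(1+m)\le1}\Pi_mf$. Then
\[
\|f-g\|_2\le K(f,\tau)\lesssim t_n^s,\qquad K(g,t_n)\le(t_n/\tau)^rK(f,\tau)\lesssim t_n^{r-\alpha d}\le t_n^s.
\]
Lemma~\ref{lem:jackson}, applied to $g$, gives a network with the required error and budget.

\paragraph{Inverse implication.}
Let $f\in\cA^{s,\alpha}$. By \eqref{eq:mono} and by \eqref{eq:size} at scale $\lambda t_n$,
\[
K(f^\sharp,\tau)\lesssim\|f-f_n\|_2+(\tau/t_n)^r\,t_n^\kappa\|a_n\|_2\lesssim t_n^s=\tau^\gamma.
\]
Hence $f\in\cX^\gamma$ by \eqref{eq:besov}.

\subsection{Proof of item \ref{i2}}
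\paragraph{Inverse implication.}
Fix $t\le\lambda$, and put
\[
P=\frac{s+\kappa}{2\kappa}>1,\qquad\tau_j=2^{1-P^j}t\quad(j\ge0).
\]
Let $e_j$ be the function $\omega_{\tau_j}(\cdot\,;f^\sharp)$ on $\cN_{\tau_j}$. For a nonnegative function $e$ on $\cN_{\tau_{j+1}}$, define
\[
(\cM_je)(x)=C_0\max\{e(z):\ z\in\cN_{\tau_{j+1}}\cap B(x,2\tau_j)\},\qquad x\in\cN_{\tau_j},
\]
where $C_0$ is the constant in \eqref{eq:reverse} for $\fm=2$. The operator $\cM_j$ is monotone and subadditive. Each $z$ lies in boundedly many of the caps $B(x,2\tau_j)$. So $\cM_j$ has norm at most some $C_1=C_1(d,k)\ge2$ on both $\ell^2$ and $\ell^\infty$, however large $\tau_j/\tau_{j+1}$ may be.

Applying \eqref{eq:reverse} to $g_{\tau_j}$ and using the triangle inequality twice, we obtain
\[
e_j\le\cM_je_{j+1}+b_j,\qquad
b_j=\omega_{\tau_j}(\cdot\,;f^\sharp-g_{\tau_j})+\cM_j\,\omega_{\tau_{j+1}}(\cdot\,;f^\sharp-g_{\tau_j}).
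\]
By \eqref{eq:local} and \eqref{eq:gt},
\[
\|b_j\|_{\ell^2}\lesssim\tau_{j+1}^{-\kappa}\tau_j^s\lesssim t^{s-\kappa}\,2^{-(s-\kappa)P^j/2}.
\]
Iterate $J$ times, and estimate the term containing $e_J$ in $\ell^\infty$ and all other terms in $\ell^2$. This gives
\begin{equation}\label{eq:iterate}
\|e_0\|_{\ell^2}\le(\#\cN_t)^{1/2}C_1^J\|e_J\|_{\ell^\infty}+Ct^{s-\kappa}\sum_{j\ge0}C_1^j\,2^{-(s-\kappa)P^j/2},
\end{equation}
and the series converges.

By \eqref{eq:local}, \eqref{eq:size} and \eqref{eq:log}, as $J\to\infty$,
\[
\|e_J\|_{\ell^\infty}\lesssim\tau_J^{s-\kappa}+\|a_{n(\tau_J)}\|_\infty=O\big(P^{-JC_*/(s-\kappa)}\big).
\]
Since $0<s-\kappa\le d/2$, we have $\log P\ge c(d,k)(s-\kappa)$. We may therefore choose $C_*=C_*(d,k)$ so that $P^{C_*/(s-\kappa)}>C_1$. With $t$ fixed, the first term in \eqref{eq:iterate} then tends to zero. Consequently $K(f^\sharp,t)\lesssim t^\kappa\|e_0\|_{\ell^2}\lesssim t^s$ uniformly in $t$, and $f\in\cX^s$.

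\paragraph{The counterexample.}
Now let $P=1+2(s-\kappa)$ and $l_{j+1}=l_j^P$, where $l_1\le\frac18$ is so small that $l_{j+1}\le l_j/8$ for all $j$. Let $\mu$ be the law of $\sum_{i\ge1}\epsilon_il_i$, with independent $\epsilon_i$ uniform on $\{0,1\}$. Let $Z_j$ be the set of the $2^j$ values of $\sum_{i\le j}\epsilon_il_i$. Define
\[
f=\int\psi_{\xi(x)}\,d\mu(x),\qquad G_j=2^{-j}\sum_{x\in Z_j}\psi_{\xi(x)}.
\]
Testing with the bump at $(\xi(0),l_j)$ gives $K(f,l_j)\gtrsim l_j^\kappa\,\mu([0,l_j/2])\ge2^{-j}l_j^\kappa$. Since $l_j$ decreases doubly exponentially, $f\notin\cX^\gamma$ for every $\gamma>\kappa$.

For large $n$, choose $j$ with $l_j<t_n\le l_{j-1}$. Then $P^j\simeq\log n$. The set
\[
P_n=\xi(Z_{j-1})\cup\big(-\xi(Z_{j-1}+l_j)\big)
\]
is $t_n/2$-separated and has $2^j=o(n)$ points. Let $\{\Theta_n\}$ be given by Lemma~\ref{lem:fill}. By \eqref{eq:psi}, $G_j$ differs from a network on $P_n$ with coefficients $\pm2^{-j}$ by a polynomial of degree at most $k$ and norm at most $1$.

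Truncating $\sum\epsilon_il_i$ after $j$ terms changes it by at most $2l_{j+1}\le t_n/2$, and $l_{j+1}\le t_n^P$. Hence \eqref{eq:holder}, \eqref{eq:restrict} and \eqref{eq:dual} give
\[
K(f-G_j,t_n)\lesssim t_n^\kappa(l_{j+1}/t_n)^{1/2}\le t_n^s.
\]
Apply Lemma~\ref{lem:jackson} to the difference between $f$ and the network on $P_n$, using \eqref{eq:poly} for the polynomial. Adding the two networks, we obtain $f_n$ with
\[
\|f-f_n\|_2\lesssim t_n^s,\qquad\|a_n\|_2\lesssim2^{-j/2}+t_n^{s-\kappa}\lesssim(\log n)^{-\frac{\log2}{2\log P}}.
\]
Finally, $\frac{\log2}{2\log P}\ge\frac{\log2}{4(s-\kappa)}>\frac1{6(s-\kappa)}$.

\subsection{Proof of item \ref{i3}}
In view of \eqref{eq:direct}, we must show that each $f\in\cA^{s,\alpha}$ belongs to $\cX^s$.

\paragraph{Case 1: $\alpha<\frac12$.}
Here $s>r-\alpha d>\kappa$ and $\|a_n\|_\infty\lesssim n^{\alpha-1/2}$, so item~\ref{i2} applies.

\paragraph{Case 2: $s<\kappa-\fm+1$.}
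Here $\fm=2$ in general, and $\fm=1$ for antipodally quasi-uniform sequences. For $0<\epsilon<1$ and $t\le\lambda$, estimates \eqref{eq:bern} and \eqref{eq:gt} give
\[
K(f^\sharp,\epsilon t)\le\|f^\sharp-g_t\|_2+C\epsilon^{\kappa-\fm+1}K(g_t,t)\le C't^s+C\epsilon^{\kappa-\fm+1}K(f^\sharp,t).
\]
Fix $\epsilon$ with $C\epsilon^{\kappa-\fm+1-s}\le\frac12$. The numbers $y_j=(\epsilon^j\lambda)^{-s}K(f^\sharp,\epsilon^j\lambda)$ satisfy $y_{j+1}\le C'\epsilon^{-s}+y_j/2$. They are therefore bounded, and $f\in\cX^s$.

\subsection{Proof of item \ref{i4}}
For $0<\gamma<k-\frac12$, item~\ref{i3} gives $\cA^{s,\alpha}\subset\cA^{\gamma,\infty}=\cX^\gamma$. This proves the asserted inclusions when $\alpha=\infty$, since then $\gamma^*=\max\{k-\frac12,0\}$. The counterexamples for $\alpha=\infty$ follow from those for large finite $\alpha$, because $\gamma_1\to\kappa-\beta$ as $\alpha\to\infty$.

So let $\alpha<\infty$. Then $\nu\ge0$, and we put
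\[
\delta=s+\alpha d-r=s+\nu-\kappa>0,\qquad p=1-\nu+\frac\delta\beta.
\]
The hypotheses imply $s>\kappa-\beta$. A computation gives
\begin{equation}\label{eq:algebra}
\gamma_1=\kappa-\frac{\beta\nu}{\beta+\delta},\qquad
\gamma_1-\Big(k-\frac12\Big)=\frac{\beta p}{\beta+\delta},\qquad
s-\gamma_1=\frac{\delta(s-\kappa+\beta)}{\beta+\delta}>0.
\end{equation}

\paragraph{Inverse implication.}
Let $f\in\cA^{s,\alpha}$ and $t\le\lambda$. The difference $g_{t/2}-g_t$ has norm $O(t^s)$ and multiplicity $4$ at scale $t/2$. Since $\max\{\kappa-3,0\}=\kappa-\beta$, estimate \eqref{eq:bern} gives
\[
K(g_{t/2}-g_t,\tau)\lesssim(\tau/t)^{\kappa-\beta}t^s
\]
for $\tau\le t/2$. For larger $\tau$ this is trivial. Sum over the scales $t,t/2,t/4,\dots$, which is possible because $s>\kappa-\beta$, and apply \eqref{eq:size} to $g_t$ at scale $\tau$. The result is
\[
K(f^\sharp,\tau)\lesssim(\tau/t)^{\kappa-\beta}t^s+\tau^\kappa t^{-\nu},\qquad\tau\le t.
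\]
For $\tau=t^{1+\delta/\beta}$, both terms equal $\tau^{\gamma_1}$. Thus $f\in\cX^{\gamma_1}$, which completes the proof of the inclusions.

\paragraph{A reduction for the counterexamples.}
Call $f\in\cL^2_*$ \emph{admissible} if, for all small $t$, there is a sum $G_t=\sum_{y\in Y_t}c_y\psi_y$ with
\begin{equation}\label{eq:adm}
K(f-G_t,t)\lesssim t^s,\qquad\|c\|_1\lesssim t^{-\nu},
\end{equation}
where $Y_t\subset\xi([0,1])$ has $O(\log(1/t))$ points and is the union of two $t$-separated sets $Y_t'$ and $Y_t''$. We claim that an admissible $f$ belongs to $\cA^{s,\alpha}$ for some quasi-uniform sequence.

The functions $(z\cdot\circ)^k$, with $z$ in any nonempty open subset of $\Sd$, span the homogeneous polynomials of degree $k$. Hence they do so for $z$ in some finite set $Z=-Z$ disjoint from $\pm\xi([0,1])$. Apply Lemma~\ref{lem:fill} to $P_n=Y'_{t_n}\cup(-Y''_{t_n})\cup Z$. The neurons on $Z$ reproduce those polynomials. By \eqref{eq:psi}, $G_{t_n}$ is therefore a network on $\Theta_n$ with coefficient norm $O(t_n^{-\nu})$. Lemma~\ref{lem:jackson} approximates $f-G_{t_n}$ with error $O(t_n^s)$ and coefficient norm $O(t_n^{s-\kappa})=O(t_n^{-\nu})$. This proves the claim.

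We build admissible functions from the symmetric differences
\[
D_{x,\epsilon}=\epsilon^{-1}\big(\psi_{\xi(x+\epsilon)}-\psi_{\xi(x-\epsilon)}\big),\qquad\epsilon>0.
\]
Let $k\ge1$. For $v\in C^{k,1/2}(\RR)$ and $0<u\le1$, the even terms in Taylor's formula cancel, so that
\[
|v(u)-v(-u)-2uv'(0)|\lesssim u^\beta\|v\|_{C^{k,1/2}}.
\]
Apply this to $R_{\xi(x),t}\phi^\sharp$ on the line corresponding to $\xi$, and use \eqref{eq:restrict} and \eqref{eq:dual}. We find that $D_{x,0}=\lim_{\epsilon\to0}D_{x,\epsilon}$ exists in $\cL^2$, and that
\begin{equation}\label{eq:dipole}
K(D_{x,\tau},t)\lesssim t^{\kappa-1},\qquad
K(D_{x,\tau}-D_{x,\epsilon},t)\lesssim\epsilon^{-1}t^\kappa(\epsilon/t)^\beta
\end{equation}
for $0\le\tau\le\epsilon\le t/2$ with $\epsilon>0$. Testing with $\chi$ times the coordinate along $\xi$ shows that $K(D_{x,0},t)\simeq t^{\kappa-1}$.

The second estimate in \eqref{eq:dipole} lets us widen a pair until its coefficients fit the budget. Suppose that
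\begin{equation}\label{eq:widehyp}
k\ge1,\qquad t^{\delta/\beta}\le\tfrac12,\qquad0<b\le t^p,\qquad0\le\tau\le\epsilon:=bt^\nu.
\end{equation}
Then $\epsilon/t\le t^{\delta/\beta}$, the two coefficients of $bD_{x,\epsilon}$ are $\pm t^{-\nu}$, and
\begin{equation}\label{eq:wide}
K(bD_{x,\tau}-bD_{x,\epsilon},t)\lesssim t^{-\nu+\kappa+\delta}=t^s.
\end{equation}

Cases 1--3 below treat $\gamma>\gamma^*$. By \eqref{eq:algebra} they include $\gamma=s$ unless $s=k-\frac12$, which is Case 4.

\paragraph{Case 1: $\nu=0$.}
Here $\gamma^*=\kappa$, and one neuron suffices, as in \cite{LMSX}. The function $f=\psi_{\xi(0)}$ is admissible with $G_t=f$. The bump at $(\xi(0),t)$ gives $K(f,t)\gtrsim t^\kappa$.

\paragraph{Case 2: $\nu>0$, and $k=0$ or $p>0$.}
Here $\gamma^*=\gamma_1$. Fix $u_0\le\frac1{16}$ with $u_0^{\delta/\beta}\le\frac12$. For positive numbers $u_j\le u_{j-1}/2$, $j\ge1$, put
\[
x_j=2^{-j},\qquad\tau_j=u_j^{1+\delta/\beta}=u_j^{p+\nu},\qquad w_j=u_j^pD_{x_j,\tau_j}.
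\]
The coefficients of $w_j$ are $\pm u_j^{-\nu}$. If $k\ge1$, then $\|w_j\|_2\lesssim u_j^p$ by \eqref{eq:dipole} with $t=1$. If $k=0$, then \eqref{eq:holder} and \eqref{eq:dual} give $\|w_j\|_2\lesssim u_j^{-\nu}\tau_j^{1/2}=u_j^s$. In both cases we can choose the $u_j$ successively so small that $\|w_j\|_2\le u_{j-1}^s$. Let $f=\sum_{j\ge1}w_j$.

The bump at $(\xi(x_j+\tau_j),\tau_j)$ vanishes at all the points $\pm\xi(x_i\pm\tau_i)$ other than its center. Therefore
\[
K(f,\tau_j)\gtrsim\tau_j^\kappa u_j^{-\nu}=\tau_j^{\gamma_1},
\]
and $f\notin\cX^\gamma$ for $\gamma>\gamma_1$.

To see that $f$ is admissible, let $u_j<t\le u_{j-1}$ and put
\[
G_t=\sum_{i<j}w_i\quad(k=0),\qquad G_t=\sum_{i<j}w_i+u_j^pD_{x_j,\,u_j^pt^\nu}\quad(k\ge1).
\]
The tail $\sum_{i>j}w_i$ has norm $O(u_j^s)=O(t^s)$. If $k=0$, the same is true of $w_j$. If $k\ge1$, then \eqref{eq:widehyp} holds with $b=u_j^p$ and $\tau=\tau_j$, so \eqref{eq:wide} handles $w_j$. The coefficients of $G_t$ have $\ell^1$ norm at most $2\sum_{i<j}u_i^{-\nu}+2t^{-\nu}\lesssim t^{-\nu}$. This proves \eqref{eq:adm}.

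Finally, the $i$th pair in $G_t$ lies within $2^{-i-3}$ of $\xi(2^{-i})$, and $t\le2^{-j-3}$. So the left points and the right points of the pairs form two $t$-separated sets, each with at most $j\lesssim\log(1/t)$ elements.

\paragraph{Case 3: $k\ge1$ and $p\le0$.}
Here $\gamma^*=k-\frac12$. Let $f=D_{1/2,\,0}$, so that $K(f,t)\simeq t^{k-1/2}$. By \eqref{eq:wide} with $b=1$ and $\tau=0$, this function is admissible with $G_t=D_{1/2,\,t^\nu}$.

\paragraph{Case 4: $\gamma=s=k-\frac12$.}
Now $k\ge1$, $\delta=\nu-1$ and $p=\delta(\beta^{-1}-1)<0$. Let
\[
f=\sum_m\log(1+m)\,\Pi_mD_{1/2,\,0},\qquad b=\log(1/t).
\]
Lemma~\ref{lem:log}, with $T=1$ and $\ell(u)=\max\{u,0\}$, gives $K(f-bD_{1/2,\,0},t)\lesssim t^s$. Hence $K(f,t)\gtrsim t^s\log(1/t)$ for small $t$, and $f\notin\cX^s$. Since $b\le t^p$ for small $t$, estimate \eqref{eq:wide} shows that $f$ is admissible with $G_t=bD_{1/2,\,bt^\nu}$.

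\subsection{Proof of item \ref{i5}}
\paragraph{(a) implies (b).}
By Lemma~\ref{lem:jackson} and \eqref{eq:mono}, the right side of (b) is $O(K(f,t_n))$. For the reverse bound we may assume $f^\sharp\ne0$, by \eqref{eq:poly}. Put $t=\varepsilon t_n/2$, and let $\mu$ be the probability measure on $\cN_t$ proportional to $\omega_t(\cdot\,;f^\sharp)^2$. Let $N$ attain the maximum in \eqref{eq:mix}, and put
\[
I=\{x\in\cN_t:\ \bar\rho(x,\Theta_N)\ge t\}.
\]
Then $\varepsilon t_n\le t+At_n\mu(I)$, so $\mu(I)\ge\varepsilon/(2A)$.

Let $f_N$ be the best approximation to $f$ from $L_N^k(\Theta_N)$. For $x\in I$, the test functions at $(x,t)$ vanish on $\pm\Theta_N$, so $\omega_t(x;f^\sharp)=\omega_t(x;f^\sharp-f_N^\sharp)$. By \eqref{eq:local},
\[
K(f^\sharp,t)^2\lesssim t^{2\kappa}\sum_{x\in I}\omega_t(x;f^\sharp-f_N^\sharp)^2\lesssim E_N(f)^2.
\]
Now \eqref{eq:mono} and \eqref{eq:poly} give (b).

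\paragraph{(b) implies (c), and (c) implies (d).}
By (b) and \eqref{eq:besov}, $\cA^{s,\infty}\subset\cX^s$. Together with \eqref{eq:direct}, this gives (c). Statement (d) is a special case of (c).

\paragraph{(d) implies (a).}
Each $E_N$ is a continuous seminorm on $\cL^2$. Hence $\cA^{\kappa,\infty}$ is a Banach space under the norm $\|f\|_{\cA}=\|f\|_2+\sup_Nt_N^{-\kappa}E_N(f)$. By Lemma~\ref{lem:jackson} and the open mapping theorem, (d) implies
\begin{equation}\label{eq:open}
\|f\|_{\cX^\kappa}\lesssim\|f\|_{\cA}.
\end{equation}
Suppose that (a) fails. Let $R\ge1$, $L=\lceil e^{2Rd}\rceil$ and $\varepsilon=R^{-2}L^{-1/d}$, and take $n$ and $\mu$ violating \eqref{eq:mix}. No constant below depends on $R$.

Move each atom of $\mu$ to a $\bar\rho$-nearest point of $\Theta_n$. By the triangle inequality, all the integrals in \eqref{eq:mix} are then less than $2\varepsilon t_n$. Restrict the new measure to a cap of radius $\frac12$ carrying mass $\gtrsim1$, and normalize it. We obtain a set $X\subset\Theta_n$ inside that cap and numbers $a_x\ge0$ with
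\begin{equation}\label{eq:persist}
\sum_{x\in X}a_x^2=1,\qquad\sum_{x\in X}a_x^2\,\bar\rho(x,\Theta_N)\lesssim\varepsilon t_n\le R^{-2}t_N\quad(n\le N\le Ln).
\end{equation}
Let $g=\sum_{x\in X}a_x\psi_x$. For $t\le\lambda t_n$ and $x\in X$, the cap $B(x,t)$ contains no other point of $\pm X$, so $\omega_t(x;g)\gtrsim a_x$. By \eqref{eq:local}, \eqref{eq:size} and \eqref{eq:mono},
\begin{equation}\label{eq:gsize}
K(g,t)\simeq t^\kappa,\qquad0<t\le t_n.
\end{equation}

Let $n\le N\le Ln$ and $t=\lambda t_N$. Form $\widetilde g$ from $g$ by replacing each $x$ with a nearest point of $\pm\Theta_N$ if $\bar\rho(x,\Theta_N)\le t/2$, and by deleting the term otherwise. By \eqref{eq:holder}, \eqref{eq:restrict} and \eqref{eq:persist},
\[
|\Lambda_{g-\widetilde g}(\phi)|\lesssim\sum_{x\in X}a_x\Big(\frac{\bar\rho(x,\Theta_N)}t\Big)^{1/2}\|R_{x,t}\phi^\sharp\|_r\lesssim R^{-1}t^{-d/2}\|\phi\|_{r,t}.
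\]
By \eqref{eq:psi}, $\widetilde g$ differs from an element of $L_N^k(\Theta_N)$ by a polynomial of degree at most $k$ and norm at most $\|a\|_1\lesssim\sqrt n$. Therefore \eqref{eq:dual}, \eqref{eq:poly} and Lemma~\ref{lem:jackson} give
\begin{equation}\label{eq:ENg}
E_N(g)\lesssim t_N^\kappa\big(R^{-1}+(t_N/t_n)^{d/2}\big),\qquad n\le N\le Ln.
\end{equation}

Let $F$ be the function in Lemma~\ref{lem:log} for $T=t_n$, $\gamma=\kappa$ and $\ell(u)=\max\{0,R-|u-R|\}$. For $N<n$ we have $E_N(F)\le\|F\|_2\lesssim t_n^\kappa\le t_N^\kappa$. For $N\ge n$, Lemmas~\ref{lem:log} and~\ref{lem:jackson} give
\[
E_N(F)\lesssim t_N^\kappa+\ell\big(\log(t_n/t_N)\big)E_N(g).
\]
The factor $\ell(\log(t_n/t_N))$ is at most $\min\{R,\log(t_n/t_N)\}$ and vanishes for $N>Ln$. So \eqref{eq:ENg} shows that $\|F\|_{\cA}\lesssim1$.

At $t=e^{-R}t_n$, however, Lemma~\ref{lem:log} and \eqref{eq:gsize} give
\[
K(F,t)\ge R\,K(g,t)-Ct^\kappa\ge(cR-C)t^\kappa.
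\]
For large $R$ this contradicts \eqref{eq:open}. The proof of Theorem~\ref{thm:main} is complete. \qed

\begin{thebibliography}{99}
\bibitem{bach} F.~Bach. Breaking the curse of dimensionality with convex neural networks. \emph{J. Mach. Learn. Res.} 18(1):629--681, 2017.

\bibitem{barron} A.~R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Trans. Inform. Theory} 39:930--945, 1993.

\bibitem{BGY} D.~Batenkov, G.~Goldman, and Y.~Yomdin. Super-resolution of near-colliding point sources. \emph{Inf. Inference} 10:515--572, 2021.

\bibitem{DL} R.~A. DeVore and G.~G. Lorentz. \emph{Constructive Approximation}. Springer, 1993.

\bibitem{kergin} P.~Kergin. A natural interpolation of $C^K$ functions. \emph{J. Approx. Theory} 29:278--293, 1980.

\bibitem{LMXdirect} X.~Liu, T.~Mao, and J.~Xu. Integral representations of Sobolev spaces via ReLU$^k$ activation function and optimal error estimates for linearized networks. arXiv:2505.00351, 2025.

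\bibitem{LMXbern} X.~Liu, T.~Mao, and J.~Xu. Optimal neural network approximation via empirical least squares with deterministic samples. arXiv:2608.06687, 2026.

\bibitem{LMSX} Y.~Liu, T.~Mao, J.~Siegel, and J.~Xu. Parameter bounds and inverse approximation for linearized ReLU$^k$ networks on the sphere. arXiv:2611.00656, 2026.

\bibitem{LMXdomain} Y.~Liu, T.~Mao, and J.~Xu. Geometry-dependent approximation and stability properties of shallow ReLU$^k$ networks on bounded Euclidean domains. arXiv:2611.13952, 2026.

\bibitem{MX} T.~Mao and J.~Xu. Configuration-dependent lower bounds for approximation by shallow ReLU$^k$ networks on the sphere. arXiv:2510.04060.

\bibitem{MNPW} H.~N. Mhaskar, F.~J. Narcowich, J.~Prestin, and J.~D. Ward. $L^p$ Bernstein estimates and approximation by spherical basis functions. \emph{Math. Comp.} 79:1647--1679, 2010.

\bibitem{micchelli} C.~A. Micchelli. A constructive approach to Kergin interpolation in $\RR^k$: multivariate B-splines and Lagrange interpolation. \emph{Rocky Mountain J. Math.} 10:485--497, 1980.

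\bibitem{richards} F.~Richards. On the saturation class for spline functions. \emph{Proc. Amer. Math. Soc.} 33:471--476, 1972.

\bibitem{SZ} S.~Smale and D.-X. Zhou. Estimating the approximation error in learning theory. \emph{Anal. Appl.} 1:17--41, 2003.

\bibitem{WR} H.~Wendland and C.~Rieger. Approximate interpolation with applications to selecting smoothing parameters. \emph{Numer. Math.} 101:729--748, 2005.

\bibitem{wenzel} T.~Wenzel. Sharp inverse statements for kernel approximation: superconvergence and saturation. arXiv:2601.01808, 2026.

\bibitem{widlund} O.~Widlund. On best error bounds for approximation by piecewise polynomial functions. \emph{Numer. Math.} 27:327--338, 1977.
\end{thebibliography}

\end{document}
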